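# How Many Circumvent Functions Does a Reach-Avoid-Stay Specification Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel-based reach-avoid-stay control steers around obstacles by adding bumps, called circumvent functions, to the funnel walls. We ask how many bumps a fully actuated system needs among $N$ convex, possibly overlapping obstacles in the unit cube of fixed dimension $n\ge2$, when any unimodal bump profile is allowed. If only the closed-loop trajectory must be safe, the number is $O(1+L)$, where $L$ is the shortest safe path length. For drift-free systems this is sharp up to constants. We prove that $L=O(N^{n-1}\log^{3n-1}(2/\delta))$ whenever some path has clearance $\delta$, and that $L=O(N^{n-1})$ for every feasible task when $n\le3$. If the whole funnel must be obstacle-free, and one linear change of coordinates is allowed, then $O(N^{n-1})$ bumps suffice for every feasible task in every dimension. A maze of boxes shows that the order $N^{n-1}$ cannot be lowered in any of these bounds.

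## I. Introduction

A reach-avoid-stay specification asks a system to arrive at a target without entering an unsafe region or leaving its state space. Funnel control [2] is attractive for such tasks because its feedback law is explicit, and conflicting constraints can be handled by reshaping the funnel [3].

Das and Jagtap [1] brought obstacle avoidance into this framework through the *circumvent function*, a bump that moves one funnel wall, in one coordinate, for a limited time. For a union of convex unsafe sets, their algorithm adds one bump per pass and stops when the simulated trajectory is safe. The guarantee is conditional on termination, and the number of bumps is not bounded. Later work uses the same device for unknown dynamics [4], or replaces it by sampled optimization [5] or by smooth adaptation around temporally separated obstacles [6].

We show that the number of bumps is governed by the length of safe paths. Length bounds are known for disjoint convex obstacles that are planar [7] or fat [8], and for algebraic sets in terms of their degree [9]. For $N$ overlapping convex obstacles of arbitrary shape, the closest result we know is that of de Berg, Matoušek and Schwarzkopf [10]. They show that $O(N^{(n-1)\lfloor n/2+1\rfloor})$ segments always suffice, which gives length $O(N^4)$ in the three-dimensional unit cube. A grid gives length $O(\delta^{1-n})$ at clearance $\delta$.

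However, counting segments cannot give the right order, because $\Omega(N^n)$ segments may be necessary [10]. The number of components of the free space can also be of order $N^n$; see [11].

This paper shows that the exponent for both length and bumps is $n-1$. With free unimodal profiles, and constants depending only on $n$, we prove the following.

1. A safe trajectory needs $O(1+L)$ bumps, with a matching lower bound for drift-free systems (Theorem III.3).
2. At clearance $\delta$, we have $L=O(N^{n-1}\log^{3n-1}(2/\delta))$ (Theorem IV.2). For $n\le3$, every feasible task has $L=O(N^{n-1})$ (Theorem IV.3).
3. Every feasible task has an obstacle-free funnel with $O(N^{n-1})$ bumps in suitably chosen linear coordinates (Theorem V.2).
4. Some tasks with clearance of order $1/N$ require order $N^{n-1}$ in all these senses (Theorem VI.1).

Several tools are borrowed. Bounding length through hyperplane sections is the Cauchy–Crofton method used in [9]. Covering a path by intrinsic balls of varying radii follows Topping's diameter estimate [12]. Growing a free ellipsoid is in the spirit of [13], and the sweep of Section V is the usual Reeb graph, as in roadmap methods [14]. The main new step is a short walk from any point of good clearance to a free ellipsoid whose sections contain points determined by only $n-1$ obstacles and rounded distances to them.

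## II. Preliminaries and Problem Formulation

### A. Notations

The dimension $n\ge2$ is fixed, and $C,c>0$ denote constants depending only on $n$. The volume of the unit ball of $\mathbb R^n$ is $\kappa_n$. For an ellipsoid $E$ centred at the origin, $\|\cdot\|_E$ is the norm with unit ball $E$. A function of one variable is *unimodal* if it is first nondecreasing and then nonincreasing; monotone functions are included.

We use two classical facts [15].

- **Helly's theorem.** A finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.
- **John's theorem.** Every convex body $Q\subset\mathbb R^n$ satisfies $v_0+E\subset Q\subset v_0+nE$ for some point $v_0$ and some ellipsoid $E$ centred at the origin.

### B. System Definition

The system is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .$$

**Assumption 1.** The maps $f,g$ are locally Lipschitz on $\mathbb R^n$, and $g(x)$ has rank $n$ everywhere.

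The state space is $\mathbf X=[0,1]^n$. The unsafe sets $\mathcal U^1,\dots,\mathcal U^N\subset\mathbf X$, with $N\ge1$, are nonempty, compact and convex. They may overlap.

Put $M=N+2n$, and let $\mathcal U^{N+1},\dots,\mathcal U^M$ be the half-spaces $\{x_i\le0\}$ and $\{x_i\ge1\}$. The distances $d_j=\operatorname{dist}(\cdot,\mathcal U^j)$ are convex and $1$-Lipschitz. The *clearance* of $x$ is $\min_{j\le M}d_j(x)$. The free space $\mathbf F$ is the open set of points with positive clearance.

A task consists of these data, an initial state $x_0\in\mathbf F$, a target $\mathbf T$, and a point $\eta\in\operatorname{int}(\mathbf T)\cap\mathbf F$ with $\eta\ne x_0$. It is *feasible* if a path in $\mathbf F$ joins $x_0$ to $\eta$. We write $L$ for the infimum of the lengths of such paths, which may be taken polygonal. The task *has clearance $\delta$*, where $0<\delta\le1/2$, if one such path has clearance at least $\delta$ at every point.

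### C. Funnels and Circumvent Functions

A *frame* is a coordinate system $z=A(x-\eta)$, where $A$ is invertible and its rows have $\ell^1$-norm at most one. Thus $|z_i|\le1$ on $\mathbf X$. The original axes correspond to $A=I$.

The reachability funnel is $|z_i|<2\rho(t)$, where
$$\rho(t)=(1-\rho_\infty)e^{-lt}+\rho_\infty,\qquad l>0.$$
The designer chooses $\rho_\infty>0$ so that the terminal box $\{\|z\|_\infty\le2\rho_\infty\}$ lies in $\operatorname{int}(\mathbf T)\cap\mathbf F$.

Let $b:\mathbb R\to[0,4]$ be unimodal, compactly supported and $C^1$. Then $-2+b$ is a *lower circumvent function* and $2-b$ is an *upper circumvent function*. Each is assigned to one coordinate. The wall $\gamma_{i,L}$ is the maximum of $-2\rho$ and the lower circumvent functions of coordinate $i$. The wall $\gamma_{i,U}$ is the minimum of $2\rho$ and the upper ones. The funnel is *admissible* if $\gamma_{i,L}<\gamma_{i,U}$ for all $i$ and $t\ge0$, and $z(0)$ lies strictly between the walls.

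Put $\gamma_{i,s}=\gamma_{i,U}+\gamma_{i,L}$, $\gamma_{i,d}=\gamma_{i,U}-\gamma_{i,L}$, and
$$e_i=\frac{2z_i-\gamma_{i,s}}{\gamma_{i,d}},\qquad \varepsilon_i=\ln\frac{1+e_i}{1-e_i},\qquad \xi_i=\frac{4}{\gamma_{i,d}(1-e_i^2)} .$$
With $\tilde g=Ag$ and diagonal matrices $\xi,\gamma_d$, the control law of [1], in its componentwise form, is
$$u=-\tilde g^{\top}(\tilde g\tilde g^{\top})^{-1}\Big(k\xi\varepsilon-\tfrac12\dot\gamma_d e\Big),\qquad k>0. \tag{1}$$

### D. Problem Formulation

**Problem II.1.** Determine the worst-case growth in $N$ of the following two numbers.

- $q_{\rm tr}$ is the least number of circumvent functions in an admissible funnel with $A=I$ whose closed-loop trajectory stays in $\mathbf F$ for some gain $k$.
- $q_{\rm safe}$ is the least number of circumvent functions in an admissible funnel, in any frame, whose closed cross-sections lie in $\mathbf F$ for all $t\ge0$.

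The first number uses the stopping test of [1]. The second gives safety for every gain and every system satisfying Assumption 1. In both cases the state eventually stays in $\mathbf T$, by Lemma III.1.

**Remark II.2.** Our funnels differ from those of [1] as follows. The reachability funnel starts from a box larger than $\mathbf X$, and bumps may be active at $t=0$. Maxima are not smoothed. The walls never cross, so the adaptive term that separates them is omitted. Finally, the bump profile is free, whereas [1] uses an exponential profile. The upper bounds use this freedom, while the lower bounds hold for every profile.

## III. Controller for a Given Path

We first record the behaviour of the closed loop. The invariance part of the next lemma is the standard argument of [1], [2].

**Lemma III.1.** For every admissible funnel and every $k>0$, the closed-loop solution exists for all $t\ge0$, stays in the funnel, and has bounded input. Moreover,
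$$|z_i-\tfrac12\gamma_{i,s}|\le|\varepsilon_i|\le\max\{|\varepsilon_i(0)|,\Phi/k\}, \tag{2}$$
where $\Phi$ does not depend on $k$. If $f=0$ and $V$ is the sum of the total variations of the walls, then
$$\sum_i\int_0^\infty|\dot z_i|\,dt\le2n+\tfrac32V. \tag{3}$$

*Proof.* The walls are Lipschitz. The widths are at most $4$ and are bounded away from zero. A local Carathéodory solution therefore exists, and almost everywhere it satisfies
$$\dot z_i=(Af)_i-k\xi_i\varepsilon_i+\tfrac12\dot\gamma_{i,d}e_i,\qquad \tfrac12\gamma_{i,d}\dot e_i=(Af)_i-\tfrac12\dot\gamma_{i,s}-k\xi_i\varepsilon_i .$$

Let $\Phi$ bound every $|(Af)_i-\frac12\dot\gamma_{i,s}|$ on the funnel. Since $\xi_i\ge1$, the quantity $|e_i|$ decreases whenever $|\varepsilon_i|>\Phi/k$. Also $|z_i-\frac12\gamma_{i,s}|\le2|e_i|\le|\varepsilon_i|$. This proves (2). Thus $e$ remains in a compact subset of $(-1,1)^n$, which gives global existence and bounded input.

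Now let $f=0$ and $V_i(t)=|\dot\gamma_{i,L}|+|\dot\gamma_{i,U}|$. Almost everywhere,
$$\tfrac{d}{dt}|z_i-\tfrac12\gamma_{i,s}|\le-k|\xi_i\varepsilon_i|+V_i .$$
Hence $\int k|\xi_i\varepsilon_i|\le2+\int V_i$. Combining this with $|\dot z_i|\le k|\xi_i\varepsilon_i|+V_i/2$ gives (3). ∎

Next we turn a path into circumvent functions.

**Lemma III.2.** Let $p(s)$, $0\le s\le\ell$, be a piecewise linear path in $\mathbf F$ from $x_0$ to $\eta$, written in some frame. Let $w:[0,\ell]\to(0,1/2]$ be continuous and piecewise linear. Suppose $[0,\ell]$ splits into $\nu$ intervals on each of which all the functions $p_i\pm w$ are monotone.

Then there is an admissible funnel with $2n\nu$ circumvent functions such that each cross-section is centred at some $p(s)$ and has half-widths at most $w(s)$. The initial cross-section is centred at $p(0)$.

*Proof.* Take $2\rho_\infty<w(\ell)$. Choose $0<t_1<t_2$ with $\rho(t_1)\ge3/4$ and $2\rho(t_2)\le w(\ell)$. Let $s(t)$ be $C^1$, increase from $0$ to $\ell$ on $[0,t_1]$, and be constant on either side. Require $\dot s=0$ at all breakpoints of $p$ and $w$ and at the ends of the $\nu$ intervals.

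Fix $i$. The function $\gamma(t)=p_i(s(t))-w(s(t))$ is $C^1$ with values in $[-3/2,1]$. The interval $[0,t_2]$ splits into $\nu$ intervals $I$ on which $\gamma$ is monotone, with $\dot\gamma=0$ at their ends. For each $I$, let $t^*$ be the point of $I$ nearest to $t$, and put
$$b_I(t)=(\gamma(t^*)+2)\exp\Big(-2\Big|\int_{t^*}^{t}|\dot\gamma|\Big|\Big)\chi_I(t).$$
Here $\chi_I$ is a smooth unimodal cutoff with compact support, values in $[0,1]$, and value $1$ on $I$.

The function $b_I$ is $C^1$ and unimodal, and equals $\gamma+2$ on $I$. It is at most $\gamma+2$ everywhere, because $|\frac d{dt}\ln(\gamma+2)|\le2|\dot\gamma|$. The resulting lower wall is therefore $\gamma$ on $[0,t_1]$, and $-\min\{2\rho,w(\ell)\}$ afterwards. The upper wall is built symmetrically. ∎

Theorem III.3 now reduces the first count to path length.

**Theorem III.3.** Under Assumption 1, every feasible task satisfies $q_{\rm tr}\le8nL+4n$. If $f=0$, then also $q_{\rm tr}\ge(L-9n)/12$.

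*Proof.* Take a polygonal path in $\mathbf F$ of length $\ell<L+1/4$, parametrized by arc length. Let $w$ oscillate between $1/4$ and $1/2$ with slope $\pm1$, starting at $1/4$. Since $|p_i'|\le1$, every $p_i\pm w$ is monotone wherever $w$ is. So Lemma III.2 applies with $\nu=\lceil4\ell\rceil\le4L+2$. We have $\varepsilon(0)=0$, so (2) keeps the trajectory within $\Phi/k$ of the path in each coordinate. It is therefore safe for large $k$.

Conversely, let $f=0$ and suppose that $q$ circumvent functions give a safe trajectory. The variation of a maximum or minimum is at most the sum of the variations, so $V\le4n+8q$. By (3), the trajectory has length at most $8n+12q$. It eventually enters a box about $\eta$ contained in $\mathbf F$, from which a segment of length at most $\sqrt n$ reaches $\eta$. Thus $L\le9n+12q$. ∎

## IV. Length of Safe Paths among Convex Unsafe Sets

### A. Markers

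We will place a small set of points, called *markers*, in each coordinate hyperplane $\{x_i=t\}$. Markers need not be free.

For $G\subset\mathbf F$, let $D_G$ be the distance given by polygonal paths in $G$, and let $B_G(x,r)$ be its open balls.

**Lemma IV.1.** Let $\Gamma\subset\operatorname{int}G$ be a path from $x_0$ to $\eta$. Suppose each coordinate hyperplane has at most $J$ markers. Suppose also that every $x\in\Gamma$ has a radius $r>0$, a coordinate $i$ and an interval $I$ of length at least $r/\Lambda$ such that $B_G(x,r)$ contains a marker of $\{x_i=t\}$ for almost every $t\in I$. Then
$$D_G(x_0,\eta)\le6n\Lambda J.$$

*Proof.* Finitely many of these balls cover $\Gamma$. Selecting greedily by decreasing radius gives disjoint balls, with radii $r_a$, whose triples cover $\Gamma$. Since $\Gamma$ is connected, a chain of distinct overlapping triples joins $x_0$ to $\eta$. Hence
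$$D_G(x_0,\eta)\le6\sum_a r_a\le6\Lambda\sum_a|I_a| .$$
Disjoint balls contain different markers. So, for each coordinate, almost every $t$ belongs to at most $J$ of the corresponding intervals. These intervals lie in $[0,1]$, which gives $\sum_a|I_a|\le nJ$. ∎

### B. Arbitrary Dimension

For $x\in\mathbf F$ and $0<\lambda\le1$, define the closed convex sets
$$Q_\lambda(x)=\{v:\ d_j(v)\le(1+\lambda)d_j(x)\text{ for all }j\le M\},\qquad Q(x)=Q_1(x).$$
The set $Q(x)$ contains the ball about $x$ whose radius is the clearance of $x$. It lies in $[-1,2]^n$ because of the $2n$ half-spaces.

These sets may meet obstacles, but moving from $x$ *away* from one of their points is safe for a while. For $v\in Q_\lambda(x)$ and $s\ge0$, convexity gives
$$d_j(x+s(x-v))\ge(1+s)d_j(x)-s\,d_j(v)\ge(1-s\lambda)d_j(x). \tag{4}$$

They also shrink little when the distances shrink little. If $0\le\tau\le1/2$ and $d_j(x')\ge(1-\tau)d_j(x)$ for all $j$, then
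$$Q(x')\supset x+(1-2\tau)(Q(x)-x). \tag{5}$$
Indeed, on the right-hand set, convexity gives $d_j\le(2-2\tau)d_j(x)\le2d_j(x')$.

**Theorem IV.2.** If a task has clearance $\delta$, then $x_0$ and $\eta$ are joined by a path of clearance at least $\delta/2$ and length at most
$$C\min\big\{N^{n-1}\log^{3n-1}(2/\delta),\ \delta^{1-n}\big\}.$$

*Proof.* Let $\Gamma$ be a path of clearance at least $\delta$, and let $G$ be the open set of points with clearance greater than $\delta/2$.

The second bound is standard. Cover $\Gamma$ by $C\delta^{-n}$ open Euclidean balls of radius $\delta/2$ centred on $\Gamma$, and follow a chain of distinct balls.

The first bound takes four steps: we define a move, iterate it, choose the markers, and apply Lemma IV.1.

Let $K$ be the least positive integer with $2^K\kappa_n\delta^n>3^n$, so that $K\le C\log(2/\delta)$. Fix $\omega=\omega(n)$ with
$$\tfrac1n\,\kappa_{n-1}2^{1-n}(\omega-n)\ge2\kappa_nn^n, \tag{6}$$
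and put $\theta=1/(12K)$ and $\lambda=\theta^2/\omega$.

**Step 1: one move.** Let $x\in\mathbf F$. By John's theorem, write $v_0+E\subset Q(x)\subset v_0+nE$. Put $y_0=x+2\theta(x-v_0)$.

Every $y\in y_0+2\theta E$ has the form $x+2\theta(x-v)$ with $v\in v_0+E$. So (4), applied with parameter $1$, gives
$$d_j\ge(1-2\theta)d_j(x)\quad\text{on the segment }[x,y],\text{ for all }j. \tag{7}$$

Call $x$ *terminal* if
$$Q_\lambda(y)\subset y+\theta E\quad\text{for every }y\in y_0+\theta E. \tag{8}$$
If $x$ is not terminal, choose $y\in y_0+\theta E$ and $v\in Q_\lambda(y)$ with $\|y-v\|_E>\theta$. Move from $x$ to $y$, and then to
$$x'=y+s(y-v),\qquad s=\omega/\|y-v\|_E .$$
Since $s\lambda<\theta$, inequalities (4) and (7) give $d_j\ge(1-3\theta)d_j(x)$ on both segments. By (5),
$$Q(x')\supset x+(1-6\theta)(Q(x)-x). \tag{9}$$
The move has length less than $(1+\omega)\operatorname{diam}Q(x)$.

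We claim that the move at least doubles the volume of $Q$. Since $6\theta\le1/2$, inclusion (9) shows that $Q(x')$ contains $o+\frac12E$, where $o=(x+v_0)/2$. It also contains $x'$. We have
$$\|x-o\|_E\le n/2,\qquad \|y-x\|_E\le2\theta(n+1)\le n/2,$$
so $\|x'-o\|_E\ge\omega-n$.

In coordinates where $E$ is the unit ball, $Q(x')$ therefore contains a cone of height at least $\omega-n$ over an $(n-1)$-dimensional ball of radius $1/2$. In the same coordinates, $Q(x)$ has volume at most $\kappa_nn^n$. The claim follows from (6).

**Step 2: iteration.** Start at $x\in\Gamma$. The volume of $Q$ is initially at least $\kappa_n\delta^n$ and never exceeds $3^n$. So a terminal point $\bar x$ is reached after at most $K-1$ moves. From now on, $y_0$ and $E$ are those of $\bar x$, and $\Delta=\operatorname{diam}Q(\bar x)$.

By (7), one more segment reaches any point of $y_0+2\theta E$. The clearance along the whole walk is at least $(1-3\theta)^K\delta\ge3\delta/4$, so the walk lies in $G$.

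Since $(1-6\theta)^K\ge1/2$, inclusion (9) shows that every earlier set $Q$ has diameter at most $2\Delta$. Summing the lengths of the moves gives
$$y_0+2\theta E\subset B_G(x,r),\qquad r=2K(1+\omega)\Delta. \tag{10}$$

**Step 3: markers.** Let $\mathcal R$ consist of the numbers $(\delta/2)(1+\lambda)^a$, $a=0,1,\dots$, that do not exceed $2\sqrt n$. Then $|\mathcal R|\le C\log^3(2/\delta)$.

For a coordinate hyperplane $H$, intersect $H\cap[-1,2]^n$ with at most $n-1$ sets of the form $\{d_j\le\varrho\}$, where $j\le M$ and $\varrho\in\mathcal R$. Whenever the result is nonempty, declare its lexicographically least point a marker of $H$. The number of markers of $H$ is at most
$$J=(1+M|\mathcal R|)^{n-1}\le CN^{n-1}\log^{3n-3}(2/\delta).$$

Suppose $H$ contains a point $y\in y_0+\theta E$. We show that $y_0+2\theta E$ contains a marker of $H$.

Each $d_j(y)$ lies in $[3\delta/4,\sqrt n]$. So we can choose $\varrho_j\in\mathcal R$ with $d_j(y)\le\varrho_j\le(1+\lambda)d_j(y)$. Put $Z_j=H\cap\{d_j\le\varrho_j\}$. By (8),
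$$y\in\bigcap_jZ_j\subset Q_\lambda(y)\subset y_0+2\theta E .$$

Let $v^*$ be the lexicographically least point of $\bigcap_jZ_j$. The set $Z^-$ of lexicographically smaller points of $H\cap[-1,2]^n$ is convex and misses $\bigcap_jZ_j$. By Helly's theorem in $H$, some subfamily of at most $n$ of the sets $Z^-,Z_1,\dots,Z_M$ has empty intersection. This subfamily must include $Z^-$. So $v^*$ is already the least point for at most $n-1$ of the constraints, and it is a marker.

**Step 4: conclusion.** The longest semi-axis of $E$ is at least $\Delta/(2n)$. Hence $y_0+\theta E$ projects onto an interval of length at least $\theta\Delta/n^{3/2}$ on some coordinate axis.

By Step 3 and (10), Lemma IV.1 applies with $\Lambda=24(1+\omega)n^{3/2}K^2$. It gives
$$D_G(x_0,\eta)\le6n\Lambda J\le CN^{n-1}\log^{3n-1}(2/\delta).\qquad∎$$

### C. Dimensions Two and Three

Here the clearance can be removed from the bound. We use a polyhedral model, which is valid in every dimension and is needed again in Section V.

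Fix a path $\Gamma\subset\mathbf F$ from $x_0$ to $\eta$. Enclose each $\mathcal U^j$, $j\le N$, in an open convex polytope whose closure misses $\Gamma$. Push each of the $2n$ half-spaces slightly into the cube. This gives open convex polyhedra
$$P_j=\{x:\ \varphi(x)<0\text{ for all }\varphi\in\mathcal F_j\},\qquad j\le M,$$
where each $\mathcal F_j$ is a finite set of affine functions. The set $G=\mathbb R^n\setminus\bigcup_jP_j$ is compact, lies in $\mathbf F$, and contains $\Gamma$ in its interior.

These properties survive small perturbations. So we may assume that no $n+1$ of the affine functions have a common zero, and that any $n$ vectors among their gradients and the coordinate vectors are independent.

For $y\in G$, let $S(y)=\{j:y\in\partial P_j\}$. Call $\varphi\in\mathcal F_j$ *active* at $y$ if $j\in S(y)$ and $\varphi(y)=0$. At most $n$ functions are active. Near $y$, the set $G$ coincides with the cone
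$$G_y=\{x:\ \text{for each }j\in S(y),\text{ some active }\varphi\in\mathcal F_j\text{ has }\varphi(x)\ge0\}. \tag{11}$$

**Theorem IV.3.** If $n\in\{2,3\}$, every feasible task satisfies $L\le CN^{n-1}$.

*Proof.* **Step 1: markers.** For $n=2$, the markers of a coordinate line $H$ are the relative boundary points of $G\cap H$. There are at most $2M$.

For $n=3$, ignore the finitely many coordinate planes that contain a common zero of three of the affine functions. In any other coordinate plane $H$, formula (11) shows that the relative boundary of $G\cap H$ is a disjoint union of closed polygons. None of their edges is parallel to an axis. Mark the vertices at which one of the two coordinates of $H$ has a local extremum along the polygon.

At a marked vertex, both edges leave towards the same side in that coordinate. If they belong to one obstacle $P_j$, the wedge they span is locally $\overline P_j\cap H$. If they belong to two obstacles, the opposite wedge is locally $\overline P_j\cap\overline P_{j'}\cap H$. In either case the vertex is the unique maximizer or minimizer of a coordinate on that convex set. So there are at most $4(M+\binom M2)\le4M^2$ markers.

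**Step 2: radii.** Fix $x\in\Gamma$ and let $R(r)=\sup\{\|y-x\|:y\in B_G(x,r)\}$. This function is bounded and equals $r$ for small $r$. By repeated doubling, we find $r$ with
$$R(r)>r/10,\qquad R(2r)\le r/5 .$$
The connected set $B_G(x,r)$ then projects onto an interval of length at least $r/(10\sqrt n)$ on some axis.

Take a hyperplane $H$ over this interval that has not been ignored, and a point $y\in H\cap B_G(x,r)$. Walk straight inside $H$ to the relative boundary of $G\cap H$. If $n=3$, continue along that boundary to the first marker. This second part is monotone in both coordinates of $H$.

Suppose the walk had length at least $r$. Its initial part of length $r$ would lie in $B_G(x,2r)$, whose Euclidean diameter is at most $2r/5$. That part would then have length at most $(1+\sqrt2)\,2r/5<r$, a contradiction.

So $B_G(x,2r)$ contains a marker of $H$. Lemma IV.1 applies with $\Lambda=20\sqrt n$ and $J=4M^{n-1}$. ∎

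## V. Extension to Obstacle-Free Funnels

The funnel of Theorem III.3 is wide and may overlap obstacles. An obstacle-free funnel may have to be thin, so its walls must reverse direction with the path. We therefore count reversals.

**Lemma V.1.** For every feasible task, there are a linear function $h$ and a polygonal path in $\mathbf F$ from $x_0$ to $\eta$ that splits into
$$\nu\le1+2\sum_{s=1}^{n-1}\binom Ms$$
pieces, on each of which $h$ is strictly monotone.

*Proof.* Use the polyhedral model $G$. Choose $h$ so that $h(x_0)\ne h(\eta)$ and $\nabla h$ lies in the span of no $n-1$ of the gradients $\nabla\varphi$.

Call a point *special* if it is the unique maximizer or unique minimizer of $h$ on $\bigcap_{j\in S}\overline P_j$ for some $S$ with $1\le|S|\le n-1$. There are at most $2\sum_{s=1}^{n-1}\binom Ms$ special points.

**Step 1: a graph.** Triangulate $G$ with $x_0$ and $\eta$ among the vertices. Let $t_1<t_2<\cdots$ be the values of $h$ at the vertices. The components of the sets $G\cap\{h=t_a\}$ are *nodes*. The components of the sets $G\cap\{t_a<h<t_{a+1}\}$ are *arcs*.

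Every simplex that meets one of these open slabs crosses it completely. Hence each arc has connected level sections, and its closure meets exactly one node at each end. This defines a finite graph in which the nodes of $x_0$ and $\eta$ are connected.

Take a simple graph path between these two nodes. It lifts to a polygonal path in $G$: cross each arc by a segment inside one simplex, and move inside each node at constant $h$. The lifted path reverses in $h$ only at nodes where two distinct arcs of the graph path attach from the same side.

**Step 2: reversals.** Let $Z$ be a node with two arcs attached from below; the other case is symmetric. We claim that $Z$ contains a special point. Suppose it does not. For $y\in Z$, put $G_y^-=G_y\cap\{h<h(y)\}$.

*Case I.* Some vector $v$ satisfies $h(v)=0$ and $\nabla\varphi\cdot v>0$ for all active $\varphi$.

By (11), motion in direction $v$ stays in $G_y^-$. It eventually reaches the nonempty convex subset on which all active functions are nonnegative. So $G_y^-$ is nonempty and path connected. Since it is a cone, the same holds inside every ball about $y$. Thus all small balls about $y$ meet exactly one arc below the level of $Z$.

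*Case II.* No such vector exists.

By linear programming duality, a nontrivial nonnegative combination of the active gradients is a multiple of $\nabla h$. The multiple is nonzero because these gradients are independent. By the choice of $h$, there are $n$ active functions and all coefficients are positive. So $y$ is the unique maximizer or minimizer of $h$ on $\bigcap_{j\in S(y)}\overline P_j$.

Since $y$ is not special, $|S(y)|=n$. Each of these obstacles then has one active function, so $G_y$ is a convex cone on which $h$ has a strict extremum at $y$. It follows that $Z=\{y\}$ and that at most one arc attaches from below. This contradicts the choice of $Z$.

Case I therefore holds throughout $Z$. The arc it identifies is locally constant on the connected set $Z$, so only one arc attaches from below. This contradiction proves the claim.

**Step 3: counting.** Distinct nodes are disjoint, so the number of reversals is at most the number of special points. On each piece between reversals, $h$ is weakly monotone and nonconstant. A small perturbation of the interior vertices of each piece makes it strictly monotone and keeps it in the open set $\mathbf F$. ∎

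**Theorem V.2.** In every dimension $n\ge2$, every feasible task satisfies
$$q_{\rm safe}\le2n\Big(1+2\sum_{s=1}^{n-1}\binom{N+2n}{s}\Big)\le CN^{n-1}.$$
With the resulting frame and funnel, the law (1) meets the specification for every $k>0$ and every system satisfying Assumption 1.

*Proof.* Take the path and the function $h$ from Lemma V.1. Choose $n$ independent linear functions so close to $h$ that each increases or decreases with $h$ on every segment of the path. After scaling, they form a frame in which every coordinate is monotone on each of the $\nu$ pieces.

Choose a constant $w\le1/2$ so small that all closed boxes of half-width $w$ in this frame, centred on the path, lie in $\mathbf F$. Now apply Lemmas III.2 and III.1. ∎

**Remark V.3.** The frame depends on the task and may be badly conditioned. The theorem bounds the number of circumvent functions, but gives no uniform bound on the input.

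## VI. A Worst-Case Example

We now show that the exponent $n-1$ is necessary, using a version of the familiar back-and-forth maze.

**Theorem VI.1.** Suppose $\min\{N,1/\delta\}\ge C$. There is a task of clearance $\delta$, with at most $N$ flat axis-parallel boxes as unsafe sets, for which
$$L,\ q_{\rm safe}\ \ge\ c\min\{N,1/\delta\}^{n-1}.$$
If $f=0$, the same lower bound holds for $q_{\rm tr}$.

*Proof.* Let $\mu$ be the largest odd integer not exceeding $\min\{N/n^3,1/(2n\delta)\}$. We may assume $\mu>n^2$.

**Step 1: one maze.** Divide the cube into $\mu^n$ equal cells. For $2\le i\le n$ and $1\le a<\mu$, place a wall on $\{x_i=a/\mu\}$ with one opening:

- for odd $a$, the opening is $\{x_1,\dots,x_{i-1}>1-1/\mu\}$;
- for even $a$, the opening is $\{x_1,\dots,x_{i-1}<1/\mu\}$.

Each wall is a union of $i-1$ flat boxes.

The free space consists of $\mu^{n-1}$ corridors parallel to the first axis, joined by open cell facets that we call *gates*. The corridors form a single chain, from the one containing the lowest corner cell to the one containing the highest. This follows by induction on $i$: the $\mu$ layers in direction $i$ each contain the previous chain, and the openings join them alternately at its last and first corridors. The same induction shows that the $\mu^{n-1}-1$ gates lie alternately in $\{x_1>1-1/\mu\}$ and $\{x_1<1/\mu\}$.

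**Step 2: all directions.** Split $\mathbf X$ into $n$ equal slabs along the first axis. In slab $i$, place a compressed copy of the maze whose corridors are parallel to axis $i$. Reflect the coordinates $x_2,\dots,x_n$ in every second slab, so that the last corner cell of each copy faces the first corner cell of the next. Separate consecutive slabs by a wall that is open only on the common facet of these two cells. Let $x_0$ and $\eta$ be the centres of the first and last corner cells.

This uses at most $n^3\mu\le N$ boxes. The path through the cell centres has clearance at least $1/(2n\mu)\ge\delta$. Every safe path reaches all the gates in order.

In copy $i$, points of consecutive gates differ in $x_i$ by at least $(1-2/\mu)/n$, with alternating signs. They differ by at most $1/\mu$ in every other coordinate. Hence $L\ge c\mu^{n-1}$, and Theorem III.3 gives the bound on $q_{\rm tr}$.

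**Step 3: obstacle-free funnels.** Consider such a funnel, in any frame, with $q$ circumvent functions. Let $x_i$ have a coefficient of largest absolute value in $z_1$. Since $(1-2/\mu)/n>(n-1)/\mu$, the values of $z_1$ at successive gates of copy $i$ strictly alternate up and down along any safe path. This sequence has at least $(\mu^{n-1}-3)/2$ interior peaks.

One safe path goes straight from $x_0$ to the lower corner $\gamma_L(0)$, follows $\gamma_L(t)$ until all bumps have ended, and then goes straight to $\eta$. On its middle part, $z_1$ is the maximum of at most $q+1$ unimodal functions. Assign each peak to a function attaining this maximum, or to the end segment containing the peak.

Two peaks cannot have the same assignment. If they did, $z_1$ would stay at least as high as the lower peak between them, whereas the gate next to that peak is strictly lower. Therefore $q+3\ge(\mu^{n-1}-3)/2$. ∎

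Theorems III.3, IV.2, IV.3, V.2 and VI.1 together answer Problem II.1.

**Corollary VI.2.** Fix $n\ge2$ and let $N\to\infty$. Take worst cases over systems satisfying Assumption 1 and feasible tasks with at most $N$ convex unsafe sets.

1. The worst-case value of $q_{\rm safe}$ is $\Theta(N^{n-1})$.
2. For $n\le3$, the worst-case values of $L$ and $q_{\rm tr}$ are $\Theta(N^{n-1})$.
3. For every $n$, among tasks of clearance $\delta\le1/N$, the worst-case values of $L$ and $q_{\rm tr}$ lie between $cN^{n-1}$ and $CN^{n-1}\log^{3n-1}(2/\delta)$.

## VII. Conclusion

For the funnels of Section II, the number of circumvent functions grows with exponent $n-1$ in the number of convex obstacles, in the senses of Corollary VI.2. In particular, from dimension three on, no fixed number of bumps per obstacle is enough. The length bounds also give the worst-case reach time of $\dot x=u$ with $\|u\|\le1$, which is $\Theta(N^2)$ in three dimensions.

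The upper bounds are existence results and do not prove that the randomized loop of [1] terminates. Two questions remain open. The first is whether the logarithmic factor in Theorem IV.2 can be removed for $n\ge4$. The second is whether Theorem V.2 holds in every dimension without a change of frame.
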